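# Tight Answers for Two Questions about Holding Out Data in Hyperparameter Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyperparameter is usually chosen with models trained on part of the data, and the winner is then retrained on all of it. We settle two questions about this practice up to constant factors: ① Given an assumption on the learning curves, how well can any procedure choose the hyperparameter for the retrained model, and decide whether to retrain? ② With no such assumption, can the data choose the hold-out size for free?

Both answers come from a simulation theorem: for suitable learners, the entire sample says no more about their risks than nested hold-out sets of comparable sizes do. For ①, and for *every* convex class of learning curves, the minimax regret is a modulus of continuity in an explicit seminorm. A linear combination of validation errors attains it. With $n$ samples, $L$ hyperparameters and completely monotone curves, which include power laws, it is $\sqrt{\log L/n}\,\log(n/\log L)$. For ②, we characterize the achievable oracle inequalities by a Kraft-type condition. Competing with all hold-out sizes $\mu$ at once raises the rate from $\sqrt{\log L/\mu}$ to $\sqrt{\log(Ln/\mu)/\mu}$, even for arbitrary ensembles.

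## 1 Introduction

Hyperparameter selection validates models trained on $m<n$ samples, but usually deploys one trained on all $n$. Ram, Gray, Samulowitz and Bramble (2023) call the difference between the two risks the *hold-in risk*. They bound the risk of the retrained model through the Rademacher complexity of the selected class, and propose a heuristic for deciding whether to retrain.

This leaves open what the best possible procedure is. One could use many folds, leave-one-out, or a curve fitted across training sizes. One could also inspect the training algorithm and the data directly. The lower bounds we know of concern particular estimators or black-box access, so they do not cover all these options.

**Our contributions.** We allow every procedure, with full knowledge of the learners and unlimited computation. We first suppose that something is known about how risk varies with the training size.

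> **[Q1a]** *Under a given assumption on the learning curves, how close can one come to the best fully retrained model?*
>
> **[Q1b]** *How well can one estimate the hold-in risk and decide whether to retrain?*

Theorem 3.2 answers both for every convex assumption. We then drop the assumption.

> **[Q2a]** *Which guarantees can hold simultaneously against models trained on different amounts of data?*
>
> **[Q2b]** *What does it cost to let the data choose the split?*

Theorem 3.3 and Corollary 3.5 answer these. The main new tool is Theorem 3.1, which transfers lower bounds for ordinary validation to procedures that reuse the training data in any way.

**Practical motivations.** Multi-fidelity tuning and scaling-law fits extrapolate validation errors from smaller runs. We show that if all one assumes is a convex constraint on the curves, such extrapolation is minimax optimal. A better rate requires a different kind of knowledge about the learner or the data.

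**Outline.** Section 2 gives the setting, and §3 the results and the rules that attain them. We discuss earlier work in §4 and conclude in §5. All proofs are in Appendix A.

## 2 Decomposing the cost of holding out

Let $z_t=(x_t,y_t)$, $t\ge1$, be independent with law $P$, and let the loss $\ell$ take values in $[0,1]$. Each hyperparameter $\lambda$ specifies a learner, including its optimizer and tolerance. A *procedure* is any randomized function of $S_n=(z_1,\dots,z_n)$. It may depend on the learners, but not on $P$.

*Table 1: Symbols.*

| Symbol | Meaning |
|---|---|
| $\Lambda$, $L$ | Set of hyperparameters and its size |
| $f_{m,\lambda}$ | Output of learner $\lambda$ on $z_1,\dots,z_m$ |
| $R(f)$ | Risk $\int\ell(y,f(x))\,dP$ |
| $\mu=n-m$ | Number of points held out from $f_{m,\lambda}$ |
| $V(f_{m,\lambda})$ | Average loss on those $\mu$ points |
| $r_\lambda$, $\mathcal C$ | A learning curve and a class of curves |
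| $c$, $C$ | Positive constants, universal unless stated otherwise |

If $\hat\lambda$ is selected and $f^\star$ is Bayes optimal, then

$$
R(f_{m,\hat\lambda})-R(f^\star)=
\underbrace{R(f_{m,\hat\lambda})-R(f_{n,\hat\lambda})}_{\mathcal E_{\rm hin}}
+\underbrace{R(f_{n,\hat\lambda})-\min_\lambda R(f_{n,\lambda})}_{\mathcal E_{\rm mcm}}
+\min_\lambda R(f_{n,\lambda})-R(f^\star).
$$

Retraining removes the hold-in risk $\mathcal E_{\rm hin}$, which can have either sign. The second term is the model class mis-specification risk of Ram et al., measured here after retraining.

### 2.1 A seminorm for learning curves

Fix a finite set $\mathcal M$ of training sizes containing $n$. It may omit small sizes and include sizes above $n$. Fix $\kappa\in(0,1/4]$ and a nonempty closed convex set $\mathcal C\subset[\kappa,1-\kappa]^{\mathcal M}$. The learners *follow $\mathcal C$ within $\eta$* if there are $r_\lambda\in\mathcal C$ with

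$$
\mathbb E\max_{\lambda\in\Lambda,\ m\in\mathcal M}|R(f_{m,\lambda})-r_\lambda(m)|\le\eta. \tag{1}
$$

For $v\in\mathbb R^{\mathcal M}$, define

$$
\|v\|^2=\sum_{\mu=1}^n\ \max_{m\in\mathcal M,\ m\le n-\mu}v(m)^2, \tag{2}
$$

with empty maxima equal to zero. Each sample point contributes the largest squared discrepancy among the models trained before it.

For a linear functional $\psi$, define the modulus

$$
\omega_\psi(s)=\max\{\psi(r)-\psi(r'):\ r,r'\in\mathcal C,\ \|r-r'\|\le s\}.
$$

We write $\omega$ when $\psi(r)=r(n)$.

For a fixed $m<n$ in $\mathcal M$, the hold-in risk of a curve is $h(r)=r(m)-r(n)$. If $h$ never vanishes on $\mathcal C$, its sign is known in advance. Otherwise define

$$
\omega^{\pm}(s)=\max\{\min(h(r),-h(r')):\ r,r'\in\mathcal C,\ \|r-r'\|\le s\}.
$$

## 3 Bounding the cost of holding out

Our upper bounds hold for every loss in $[0,1]$. The lower bounds use binary classification with the zero-one loss.

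A *candidate* $j$ is a pair $(m_j,\lambda_j)$, with model $f_j$ and hold-out size $\mu_j=n-m_j$. Group the candidates as

$$
J_g=\{j:2^g\le\mu_j<2^{g+1}\}\quad(g\ge0),\qquad J_*=\{j:\mu_j\le0\}.
$$

Validating a group on one fresh point produces a vector $\zeta\in\{\pm1\}^{J_g}$ that records which models were correct.

**Theorem 3.1 (Simulation).** *Fix $n$, finitely many candidates, $\kappa\in(0,1/2]$ and $\eta>0$. Let $\Gamma=\lceil\log(1/\kappa)\rceil$. There are a finite feature space, deterministic permutation-invariant learners, a randomized map $\Phi$, and independent binomial variables with*

$$\mathbb E N_g\le8\Gamma\,2^g,\qquad N_*=0,$$

*that have the following property. Choose any law $Q_g$ on $\{\pm1\}^{J_g}$ for each group, including $J_*$, and let $\theta_j$ be the coordinate means. Then there is a random distribution $P$ such that:*

1. *With probability at least $1-\eta$ over $P$,*
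$$\mathbb E\Big[\max_j\Big|R(f_j)-\frac{1-(1-\kappa)\theta_j}{2}\Big|\ \Big|\ P\Big]\le\eta.$$
2. *The law of $S_n$, averaged over $P$, is within total variation $\eta$ of the output of $\Phi$ on $N_g$ independent draws from each $Q_g$.*

The proof is in Appendix A.1. On these instances, every statistic of the sample can be reproduced from $O(\Gamma\mu)$ validation outcomes at each scale $\mu$. This leads to our answer to Q1a and Q1b.

**Theorem 3.2 (Every convex assumption).** *Let $s=\sqrt{\log L}$ with $L\ge2$ in part (a), and let $s=L=1$ in parts (b) and (c). Let $0<\eta\le s/\sqrt n$. There are procedures with the following guarantees whenever (1) holds.*

*(a) Selecting and then retraining:*
$$\mathbb E\,\mathcal E_{\rm mcm}\le5\,\omega(\sqrt{\log L})+2\eta.$$

*(b) Estimating any linear functional $\psi$ of the curve:*
$$\mathbb E|\hat\psi-\psi(r)|\le2\,\omega_\psi(1).$$

*(c) Choosing $\hat f\in\{f_m,f_n\}$, when $h$ vanishes somewhere on $\mathcal C$:*
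$$\mathbb E\big[R(\hat f)-\min\{R(f_m),R(f_n)\}\big]\le6\,\omega^\pm(1)+2\eta.$$

*Each procedure uses the data only through one affine function of held-out losses per learner.*

*Conversely, in each part there are learners for which every procedure incurs, under some $P$ satisfying (1), at least*
$$c_\kappa\,\omega(\sqrt{\log L}),\qquad c_\kappa\,\omega_\psi(1),\qquad c_\kappa\,\omega^\pm(1),$$
*respectively. The constant $c_\kappa>0$ depends only on $\kappa$.*

The proof is in Appendix A.2. Part (b) covers the hold-in risk, the risk after retraining, and forecasts beyond $n$. Part (c) ranges between two extremes. Nonincreasing curves have $\omega^\pm=0$, and one should always retrain. Unrestricted curves have $\omega^\pm=1/2-\kappa$, so no rule always matches the better of retraining and not retraining.

For Q2a we assume nothing about the curves. Each candidate instead receives an allowance $\varepsilon_j$, the amount by which we may fall behind it.

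**Theorem 3.3 (Achievable oracle inequalities).** *Take finitely many candidates with $\mu_j\ge1$ and allowances $\varepsilon_j>0$, the smallest being $\varepsilon_0$. Let $\hat\jmath$ minimize $V(f_j)+\varepsilon_j$. In the converses, assume that all $\varepsilon_j\le c$.*

*(a) If*
$$\sum_j\mu_j^{-1/2}e^{-2\mu_j\varepsilon_j^2}\le\varepsilon_0, \tag{3}$$
*then $\mathbb ER(f_{\hat\jmath})\le\min_j\{\mathbb ER(f_j)+2\varepsilon_j\}$.*

*Conversely, suppose that for all learners some procedure, allowed to output any classifier $\hat f$, has $\mathbb ER(\hat f)\le\min_j\{\mathbb ER(f_j)+\varepsilon_j\}$ for all $P$. Then*
$$\sum_{j\ne0}\mu_j^{-1/2}e^{-C\mu_j\varepsilon_j^2}\le C\varepsilon_0. \tag{4}$$

*(b) Let $\delta\le1/8$. If $2\sum_je^{-2\mu_j\varepsilon_j^2}\le\delta$, then $R(f_{\hat\jmath})\le\min_j\{R(f_j)+2\varepsilon_j\}$ with probability at least $1-\delta$.*

*Conversely, suppose that for all learners some procedure selects a candidate of risk at most $\min_j\{R(f_j)+\varepsilon_j\}$ with probability at least $1-\delta$, for all $P$. Then*
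$$\sum_{j\ne0}e^{-C\mu_j\varepsilon_j^2}\le4\delta.$$

The proof is in Appendix A.3. Suppose that candidate 0 is allowed its own validation noise, meaning $\varepsilon_0\ge\mu_0^{-1/2}$ in (a) and $\varepsilon_0\ge\sqrt{\log(1/\delta)/\mu_0}$ in (b). Then each necessary condition implies the sufficient one after all allowances are multiplied by a constant. A penalized hold-out therefore matches, up to that constant, every such guarantee that any procedure can give.

We next evaluate Theorem 3.2(a) for three classes, with $\mathcal M=\{\lfloor n/2\rfloor,\dots,n\}$.

- A curve is *$\beta$-smooth* if $r(m)=\varphi(m/n)$, where $\varphi:[0,1]\to[\kappa,1-\kappa]$ has a $(d-1)$-th derivative that is Hölder with exponent $\beta-d+1$ and constant 1. Here $d=\lceil\beta\rceil$.
- A curve is *completely monotone* if $r(m)=\kappa+\int_0^1u^m\,d\pi(u)$ for a positive measure $\pi$ of mass at most $1-2\kappa$. This class contains all power laws $a+b(1+m/m_0)^{-\gamma}$ with $a\ge\kappa$, $b\ge0$, $a+b\le1-\kappa$ and $m_0,\gamma>0$, and their mixtures.

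**Corollary 3.4.** *Let $L\ge2$, $\log L\le cn$ and $0<\eta\le\sqrt{\log L/n}$. The minimax value of $\mathbb E\,\mathcal E_{\rm mcm}$ has the order given in Table 2. All constants depend only on $\kappa$ and $\beta$.*

*Table 2: The cost of selecting a model for retraining.*

| Assumption on the curves | Minimax order of $\mathbb E\,\mathcal E_{\rm mcm}$ |
|---|---|
| Nonincreasing | $1$ |
| $\beta$-smooth | $(\log L/n)^{\beta/(2\beta+1)}$ |
| Completely monotone | $\sqrt{\log L/n}\ \log(n/\log L)$ |

An independent test set of size $n$ would give $\sqrt{\log L/n}$. The last row shows exactly how much is lost without one. Our answer to Q2b also involves a logarithm.

**Corollary 3.5 (The price of choosing the split).** *Let $L\ge2$. One procedure satisfies, for all learners and all $P$,*

$$
\mathbb ER(\hat f)\le\min_{\lambda,\ \mu}\Big\{\mathbb ER(f_{n-\mu,\lambda})+2\sqrt{\frac{\log(Ln/\mu)}{\mu}}\Big\}, \tag{5}
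$$

*where $\mu$ ranges over the powers of two up to $n/2$.*

*Conversely, fix $K\ge1$ and let $\log L\le\mu\le n/C_K$, where $C_K$ depends only on $K$. Suppose that for all learners some procedure has, for all $P$, expected regret at most $K\sqrt{\log L/n}$ against each $f_{\lfloor n/2\rfloor,\lambda}$ and at most $\varepsilon$ against each $f_{n-\mu,\lambda}$. Then*

$$\varepsilon\ge c\min\Big\{1,\sqrt{\log(Ln/\mu)/\mu}\Big\}.$$

Both corollaries are proved in Appendix A.4.

### 3.1 Data-driven rules

The weights in Theorem 3.2 solve a convex program that depends only on $\mathcal C$, the target, $n$ and $L$. For smooth curves, explicit weights and $\lceil\beta\rceil$ fits per hyperparameter suffice.

**Rule 3.1 (Extrapolate, then retrain).** *Let $d=\lceil\beta\rceil$ and $\mu=\lceil n(\log L/n)^{1/(2\beta+1)}\rceil$. Retrain the hyperparameter that minimizes*
$$\sum_{i=1}^d(-1)^{i+1}\binom di V(f_{n-i\mu,\lambda}).$$

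This attains the second row of Table 2. Without an assumption, the following rule attains (5).

**Rule 3.2 (Nested hold-out).** *For each $\lambda$ and each power of two $\mu\le n/2$, train on the first $n-\mu$ points. Deploy the model that minimizes*
$$V(f_{n-\mu,\lambda})+\sqrt{\log(Ln/\mu)/\mu}.$$

## 4 Related work

Kearns (1996) chooses the split by optimizing an upper bound. Blum, Kalai and Langford (1999) study progressive validation, which tests each model on the next point. Our estimators extend this by testing any earlier model on each point. Oracle inequalities for cross-validation with arbitrary learners compare against models trained on a fixed smaller size (van der Vaart, Dudoit and van der Laan, 2006). Guarantees after retraining use stability (Lecué and Mitchell, 2012) or class complexity (Ram et al., 2023). Extrapolating learning curves goes back at least to Cortes et al. (1993).

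The closest lower bounds are the following.

- Luo and Barber (2024) show that black-box tests of an algorithm's expected risk have little power unless the sample is many times the training size.
- Nachum, Urbanke and Weinberger (2025) construct learners for which $k$-fold cross-validation is, up to a constant, no more accurate than one fold. They later prove sharper limits for that estimator (2026).
- Proposition 1 of arXiv:2612.07170 uses two learners that agree on all proper subsamples to defeat every scheme that sees only their predictions on the sample.

Our lower bounds allow any estimator and full knowledge of the learners. They treat all training sizes jointly and remain tight under every convex restriction on the curves.

Several ingredients are classical. The modulus of continuity and its duality with affine estimators are due to Donoho and Liu (1991) and Donoho (1994); see also Juditsky and Nemirovski (2009). What we add is the seminorm (2) and the proof that no reuse of the data improves on it. The sufficient conditions in Theorem 3.3 are standard weighted union bounds, as in Bartlett, Boucheron and Lugosi (2002). The logarithm in Corollary 3.5 is analogous to the adaptation costs of Lepski (1990) and Brown and Low (1996), whose change-of-measure idea we use. Koolen (2013) studies unequal regret allowances in online learning. Theorem 3.1 uses the additive form of secret sharing (cf. Shamir, 1979).

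## 5 Conclusions

In the worst case, what a sample reveals about a learning curve is measured by (2). This determines the cost of selecting and retraining under every convex assumption (Q1a, Q1b). The same construction determines the achievable oracle inequalities and the price of choosing the split (Q2a, Q2b).

The constants are not sharp. The hard instances have noiseless labels and very long feature vectors, so assumptions on the noise or on the learner's stability may allow better rates. The lower bounds of Theorem 3.3(a) and Corollary 3.5 cover arbitrary ensembles. The other regret lower bounds concern procedures that return one of the trained models.

## References

- P. Bartlett, S. Boucheron and G. Lugosi. Model selection and error estimation. *Machine Learning*, 2002.
- A. Blum, A. Kalai and J. Langford. Beating the hold-out: Bounds for $k$-fold and progressive cross-validation. *COLT*, 1999.
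- L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 1996.
- C. Cortes, L. Jackel, S. Solla, V. Vapnik and J. Denker. Learning curves: Asymptotic values and rate of convergence. *NIPS*, 1993.
- D. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.
- D. Donoho and R. Liu. Geometrizing rates of convergence, II and III. *Annals of Statistics*, 1991.
- A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 2009.
- M. Kearns. A bound on the error of cross validation using the approximation and estimation rates, with consequences for the training-test split. *NIPS*, 1996.
- W. Koolen. The Pareto regret frontier. *NIPS*, 2013.
- G. Lecué and C. Mitchell. Oracle inequalities for cross-validation type procedures. *Electronic Journal of Statistics*, 2012.
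- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 1990.
- Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.
- I. Nachum, R. Urbanke and T. Weinberger. The structure of cross-validation error: Stability, covariance, and minimax limits. arXiv:2511.03554, 2025.
- I. Nachum, R. Urbanke and T. Weinberger. Minimax limits of $k$-fold cross-validation via majority. arXiv:2605.25859, 2026.
- P. Ram, A. Gray, H. Samulowitz and G. Bramble. Toward theoretical guidance for two common questions in practical cross-validation based hyperparameter selection. arXiv:2301.05131, 2023.
- A. Shamir. How to share a secret. *Communications of the ACM*, 1979.
- A. van der Vaart, S. Dudoit and M. van der Laan. Oracle inequalities for multi-fold cross validation. *Statistics & Decisions*, 2006.
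- Memorization justifies spatial cross-validation: A minimax theory of fold geometry under dependence. arXiv:2612.07170, 2026.

## A Detailed proofs

### A.1 Proof of Theorem 3.1

We attach hints to certain sets of points, readable only when the whole set is present. A test point will usually complete such a set with the training data, while the sample itself contains few of them.

**Parameters.** For a nonempty group $J_g$, let $\bar\mu=\min(n,2^{g+1}-1)$ and $k=\lceil n/(2\bar\mu)\rceil$. A random $(k-1)$-subset of $n$ points meets $\bar\mu$ given points with probability at most $(k-1)\bar\mu/n\le1/2$. Hence

$$\binom{n-\bar\mu}{k-1}\ge\frac12\binom n{k-1}.$$

Put $p=\min\{1,\Gamma/\binom{n-\bar\mu}{k-1}\}$. Since $\binom nk\le\frac nk\binom n{k-1}$,

$$
p\binom n{k-1}\le2\Gamma,\qquad p\binom nk\le\frac{2\Gamma n}k\le8\Gamma\,2^g. \tag{6}
$$

Every $j\in J_g$ has $m_j\ge n-\bar\mu$, so

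$$q_j:=1-(1-p)^{\binom{m_j}{k-1}}\ge1-\kappa.$$

For $J_*$, take $k=n+1$, $p=1$ and $q_j=1$.

**The distribution.** Let $D$ be large. Give each $u\in[D]$ an independent uniform label $y_u\in\{\pm1\}$. Independently for each group and each $k$-subset $B\subset[D]$:

1. Declare $B$ *live* with probability $p$.
2. Draw $\zeta_B\sim Q_g$, and independent signs $\sigma_{B,j}$ with means $(1-\kappa)/q_j$.
3. Set $s_B=\bot$ if $B$ is not live. Otherwise set
$$s_B=\Big(\sigma_{B,j}\,\zeta_{B,j}\prod_{u\in B}y_u\Big)_{j\in J_g}.$$
4. Identify $\{\bot\}\cup\{\pm1\}^{J_g}$ with a cyclic group. Give each member of $B$ a share in this group, uniformly at random subject to the shares summing to $s_B$.

The feature $x_u$ consists of $u$ and all its shares. Let $P$ be uniform on the $D$ pairs $(x_u,y_u)$. The feature space does not depend on the laws $Q_g$.

**The learners.** Suppose candidate $j$ is trained on points with distinct indices $I$ and is queried at $x_u$, with $u\notin I$. It can reconstruct $s_B$ for each set of its group with $u\in B\subset I\cup\{u\}$. If any of these is live, it takes the lexicographically first and predicts

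$$s_{B,j}\prod_{i\in B\setminus\{u\}}y_i=\sigma_{B,j}\,\zeta_{B,j}\,y_u.$$

In every other case it predicts $+1$. This rule is deterministic, permutation-invariant and independent of the $Q_g$.

**Risks.** The sampled indices are independent of the construction and are distinct with probability $1-O(1/D)$. Here and in the next paragraph, constants may depend on $n$ and the candidates, but not on the $Q_g$.

Condition on distinct indices. The variables $y_uf_j(x_u)$, $u\notin I$, depend on disjoint collections of the independent variables above. They are therefore independent, with mean $(1-\kappa)\theta_j$. It follows that

$$\mathbb E\max_j\Big|R(f_j)-\frac{1-(1-\kappa)\theta_j}2\Big|=O(D^{-1/2}).$$

For large $D$ this is at most $\eta^2$, and Markov's inequality gives claim 1.

**Simulation.** Condition on $n$ distinct indices. Let $N_g$ count the live sets of group $g$ inside the sample. These are independent binomial variables whose means are bounded by (6), and $N_*=0$.

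The map $\Phi$ draws the indices, labels and signs $\sigma$. It chooses $N_g$ live sets uniformly inside the sample and assigns the supplied draws from $Q_g$ to them. It then generates shares for all sets inside the sample. Every other set has a missing member, so its visible shares are independent and uniform, and $\Phi$ generates them as such. This reproduces the conditional law exactly, which proves claim 2 for large $D$. ∎

We will need one more property. Add a test point $(X,Y)$ with a new index. It completes $N'_g$ further live sets of group $g$. The $N'_g$ are binomial and independent of each other and of the $N_g$, with $\mathbb EN'_g\le2\Gamma$ by (6). The same simulation gives:

**(T)** *Up to total variation $\eta$ for $(S_n,X,Y)$, the label $Y$ is uniform, and $(S_n,X)$ is a fixed randomized function of the $N_g$ draws and of $N'_g$ products $Y\zeta$ per group. All draws $\zeta\sim Q_g$ are independent of each other and of $Y$.*

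### A.2 Proof of Theorem 3.2

Since $\mathcal C$ is convex, each modulus is nonnegative, nondecreasing and concave on $[0,\infty)$. Each therefore satisfies

$$\omega(x)\le\omega(s)(1+x/s),\qquad \omega(cs)\ge c\,\omega(s)\quad(0\le c\le1). \tag{7}$$

**Linear statistics.** For an array $a=(a_{t,m})$ indexed by $1\le t\le n$ and $m\in\mathcal M$ with $m<t$, put

$$|a|^2=\sum_t\Big(\sum_m|a_{t,m}|\Big)^2,\qquad\langle a,v\rangle=\sum_{t,m}a_{t,m}v(m).$$

Then $\|v\|=\max_{|a|\le1}\langle a,v\rangle$. Define

$$U_\lambda=\sum_{t,m}a_{t,m}\,\ell(y_t,f_{m,\lambda}(x_t)).$$

Subtracting $\sum_{t,m} a_{t,m}R(f_{m,\lambda})$ from $U_\lambda$ leaves a martingale whose $t$-th increment has conditional range at most $\sum_m|a_{t,m}|$. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $|a|^2/4$. The subtracted sum differs from $\langle a,r_\lambda\rangle$ by at most $|a|\sqrt n\max_m|R(f_{m,\lambda})-r_\lambda(m)|$. Using (1) and $\eta\sqrt n\le s$,

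$$
\mathbb E\max_\lambda|U_\lambda-\langle a,r_\lambda\rangle|\le
\begin{cases}\tfrac32|a|,&L=1,\\[2pt]
|a|\big(s+\sqrt{\log(2L)/2}\big)\le2s|a|,&L\ge2.\end{cases} \tag{8}
$$

**Upper bounds in (a) and (b).** Let $w=\omega_\psi(s)$. By (7),

$$\max_{v\in\mathcal C-\mathcal C}\ \min_{|a|\le w/s}\{\psi(v)-\langle a,v\rangle\}\le w.$$

Both sets are compact and convex. The minimax theorem gives an array with $|a|\le w/s$ for which $\psi(r)-\langle a,r\rangle$ ranges, over $r\in\mathcal C$, in an interval of length at most $w$. Let $a_0$ be its midpoint and set $\hat\psi_\lambda=a_0+U_\lambda$.

By (8), the expected largest error is at most $2w$ when $L=1$, which proves (b). It is at most $5w/2$ when $L\ge2$. Taking $\psi(r)=r(n)$ and selecting the smallest estimate proves (a).

**Upper bound in (c).** Let $w=\omega^\pm(1)$. By (7) and the minimax theorem, there are $\tau\in[0,1]$ and $|a|\le w$ such that

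$$\tau h(r)-(1-\tau)h(r')-\langle a,r-r'\rangle\le w\qquad\text{for all }r,r'\in\mathcal C.$$

Put $a_0=\max_r\{\tau h(r)-\langle a,r\rangle\}$ and $T(r)=a_0+\langle a,r\rangle$. On $\mathcal C$,

$$\tau h\le T\le(1-\tau)h+w.$$

If $\tau\le1/3$, then $h\ge-3w$, and we always retrain. If $\tau\ge2/3$, then $h\le3w$, and we never do. Otherwise we retrain exactly when $\hat T=a_0+U$ exceeds $w/2$. A decision against the sign of $h(r)$ then forces

$$|h(r)|/3\le w/2+|\hat T-T(r)|.$$

By (8), the expected regret measured on the curve is at most $6w$. Passing to realized risks adds at most $2\eta$.

**Two curves that are hard to distinguish.** Take $r,r'\in\mathcal C$. Put $\theta=(1-2r)/(1-\kappa)$, and define $\theta'$ likewise. Both are bounded by $1-\kappa$ in absolute value.

Fix a group of sizes, and let $\Delta$ be the maximum of $|\theta-\theta'|$ on it. If $\Delta=0$, use the same law for both curves. Otherwise let $\gamma=\Delta/(\Delta+2\kappa)$. Draw a sign $\xi$ with mean $\gamma$ under $Q_g$ and mean $-\gamma$ under $Q'_g$. Given $\xi$, draw the coordinates independently with means

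$$\frac{\theta(m)+\theta'(m)}2+\xi\,\frac{\theta(m)-\theta'(m)}{2\gamma}.$$

These have absolute value at most $1-\kappa+\frac\Delta2(\gamma^{-1}-1)=1$. The resulting laws have means $\theta$ and $\theta'$. By data processing,

$$\mathrm{KL}(Q_g\|Q'_g)\le\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{\Delta^2}{2\kappa^2}\le\frac8{\kappa^2}\max_{m\text{ in group }g}(r(m)-r'(m))^2.$$

Each term of (2) with $2^{g-1}<\mu\le2^g$ dominates the last maximum, and there are at least $2^{g-1}$ such terms. So the inputs to $\Phi$ under the two curves have divergence at most

$$\sum_{g\ge0}\mathbb EN_g\;\mathrm{KL}(Q_g\|Q'_g)\le\frac{128\,\Gamma}{\kappa^2}\,\|r-r'\|^2. \tag{9}$$

**Lower bounds.** Apply Theorem 3.1 with its error parameter tending to zero. The random $P$ then satisfies (1) with probability tending to one, and the errors in the risks and in total variation vanish uniformly over procedures. It suffices to bound the error of rules that see the inputs to $\Phi$.

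For (b) and (c), take an extremal pair for the modulus at a radius that depends only on $\kappa$ and makes (9) at most $1/2$. By Pinsker's inequality, any test between the two curves errs with average probability at least $1/4$. The estimation error is then at least one eighth of the modulus at that radius, and the regret is at least one quarter of it. Now apply (7).

For (a), take an extremal pair with $r(n)\le r'(n)$ at radius $c_\kappa\sqrt{\log L}$, chosen so that (9) is at most $(\log L)/10$. Under hypothesis $\lambda$, learner $\lambda$ uses the laws for $r$, and all others independently use those for $r'$. Each hypothesis has divergence at most $(\log L)/10$ from the law in which all learners use $r'$.

For $L\ge4$, Fano's inequality bounds the average probability of identifying $\lambda$ by $1/10+\log2/\log L$. For $L\le3$, Pinsker's inequality bounds it by $1/L+\sqrt{(\log L)/20}$. Both are at most $3/4$. The regret is therefore at least $(r'(n)-r(n))/4$, and (7) completes the proof. ∎

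### A.3 Proof of Theorem 3.3

**Sufficiency.** For every $j$,

$$R(f_{\hat\jmath})\le V(f_j)+\varepsilon_j+\sum_i\big(R(f_i)-V(f_i)-\varepsilon_i\big)_+.$$

By Hoeffding's inequality, the $i$-th summand has expectation at most

$$\int_0^\infty e^{-2\mu_i(\varepsilon_i+x)^2}dx\le\mu_i^{-1/2}e^{-2\mu_i\varepsilon_i^2}.$$

This proves (a). For (b), a union bound gives $|V(f_i)-R(f_i)|\le\varepsilon_i$ for all $i$ with probability at least $1-\delta$.

**Necessity in (a).** Fix $g$, let $G=J_g\setminus\{0\}$, and suppose that $G$ is nonempty. Set

$$\alpha=\max\{1280\,\varepsilon_0,\ 2^{-g/2}/32\},\qquad\theta_j=16(\varepsilon_j+\alpha)\quad(j\in G).$$

If $c$ is small enough, all $\theta_j\le1$.

Apply the construction of A.1 to $G$ with $\kappa=1/2$. Append to each feature the bit $b_u=y_u\xi_u$, where the $\xi_u$ are independent signs of mean $\alpha$. Candidate 0 predicts this bit, so its average risk is $(1-\alpha)/2$. Candidates outside $G\cup\{0\}$ are arbitrary.

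Under $\mathbb P_0$, let $Q_g$ be uniform. Under $\mathbb P_j$, change only coordinate $j$, keeping it independent of the others and giving it mean $\theta_j$. Candidate $j$ then has nominal risk $1/2-\theta_j/4$.

We work in the experiment (T), where the procedure also sees the test bit $b=Y\xi$. The training bits can be generated from the training labels. For small enough $\eta$, the assumed guarantee holds in this experiment with nominal risks and doubled allowances. Let $\hat Y$ be the prediction and $F=\{\hat Y\ne b\}$.

*Step 1: $F$ is rare under $\mathbb P_0$.* The conditional mean of $Y$ given the observations is $\alpha b$. The risk is thus $(1-\alpha)/2+\alpha\,\mathbb P_0(F)$, and

$$\mathbb P_0(F)\le2\varepsilon_0/\alpha\le1/640. \tag{10}$$

*Step 2: $F$ is common under $\mathbb P_j$.* Let $M$ be the conditional mean of $Y$ given the observations. A copy of $Y$ multiplied by a sign of mean $\theta$ carries at most $\theta^2$ nats about $Y$. Mutual information is subadditive over conditionally independent observations. Pinsker's inequality therefore gives

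$$\mathbb E_jM^2\le2(\alpha^2+\theta_j^2\,\mathbb EN'_g)\le5\theta_j^2.$$

The guarantee against candidate $j$ and Cauchy–Schwarz give

$$\frac{\theta_j}2-4\varepsilon_j\le\mathbb E_j[\hat YY]=\alpha-2\,\mathbb E_j[1_F\,bM]\le\alpha+2\theta_j\sqrt{5\,\mathbb P_j(F)}.$$

Since $4\varepsilon_j+\alpha\le\theta_j/4$, we obtain $\mathbb P_j(F)\ge1/320$.

*Step 3: change of measure.* On the space of all variables in (T), the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ is $Z_j=\prod(1+\theta_j\zeta_j)$, with the product over all $N_g+N'_g$ draws. Given the counts, the $Z_j$ are independent with mean one under $\mathbb P_0$. They are therefore uncorrelated. The binomial generating function gives

$$\mathbb E_0Z_j^2=\mathbb E(1+\theta_j^2)^{N_g+N'_g}\le e^{(8\cdot2^g+2)\theta_j^2}\le Ce^{C_1\mu_j\varepsilon_j^2}$$

for a universal $C_1\ge1$. Here we used $\varepsilon_0\le\varepsilon_j$ and $2^g\le\mu_j$.

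Let $w_j=1/\mathbb E_0Z_j^2$ and $W=\sum_{j\in G}w_j$. Under $\mathbb P_0$, the sum $\sum_jw_jZ_j$ has mean $W$ and variance at most $W$. Hence

$$\frac W{320}\le\mathbb E_0\Big[1_F\sum_jw_jZ_j\Big]\le\frac W{640}+\sqrt{W\,\mathbb P_0(F)}.$$

Thus $W\le640^2\,\mathbb P_0(F)$. Writing $e_j=e^{-C_1\mu_j\varepsilon_j^2}$ and $x_g=2^{g/2}\varepsilon_0$, we conclude from (10) that

$$\sum_{j\in G}e_j\le Cx_g.$$

*Step 4: summing over groups.* Each $j\in G$ has $e_j\le\min\{Cx_g,e^{-x_g^2}\}$. The $x_g$ form a geometric sequence, so

$$\sum_{j\ne0}\mu_j^{-1/2}e_j^2\le C\varepsilon_0\sum_g\min\{Cx_g,e^{-x_g^2}\}\le C'\varepsilon_0.$$

This is (4).

**Necessity in (b).** Apply Theorem 3.1 to all candidates, with $\kappa=1/2$ and independent coordinates. Under $\mathbb P_0$, take $\theta_0=0$ and $\theta_j=-8\varepsilon_j$ for $j\ne0$. The nominal risks are $1/2$ and $1/2+2\varepsilon_j$. Under $\mathbb P_j$, reverse the sign of $\theta_j$.

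Only candidate 0 meets the guarantee under $\mathbb P_0$, and only candidate $j$ meets it under $\mathbb P_j$. Let $F_j$ be the event that $j$ is selected. As $\eta\to0$,

$$\sum_{j\ne0}\mathbb P_0(F_j)\le\delta+o(1),\qquad\mathbb P_j(F_j)\ge\tfrac12.$$

For $\varepsilon_j\le1/16$, one draw has $\chi^2$ divergence at most $C\varepsilon_j^2$. As in Step 3, the likelihood ratio of the inputs to $\Phi$ has second moment at most $e^{C\mu_j\varepsilon_j^2}$. Cauchy–Schwarz gives $\mathbb P_0(F_j)\ge\frac14e^{-C\mu_j\varepsilon_j^2}$. Sum over $j$ and let $\eta\to0$. ∎

### A.4 Proofs of the corollaries

**Corollary 3.4.** Let $s=\sqrt{\log L}$ and $\epsilon=s/\sqrt n$, which we may take to be small. By Theorem 3.2(a) it suffices to compute $\omega(s)$, since every rate in Table 2 dominates $\eta$. If $v=r-r'$ has $\|v\|\le s$, then (2) gives

$$|v(m)|\le s/\sqrt{n-m}\qquad(m<n). \tag{11}$$

*Nonincreasing curves.* Two such curves can agree before $n$ and differ by $1-2\kappa$ at $n$.

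*Smooth curves.* Take $d$ and $\mu$ from Rule 3.1, so that $d\mu\le n/2$ for small $\epsilon$. The $d$-th finite difference of a $\beta$-smooth curve, with step $\mu$, is at most $(\mu/n)^\beta$ in absolute value. By (11),

$$|v(n)|\le2(\mu/n)^\beta+2^ds/\sqrt\mu\le C\epsilon^{2\beta/(2\beta+1)}.$$

The same finite difference and Hoeffding's inequality bound the expected largest error of the scores in Rule 3.1 by

$$(\mu/n)^\beta+2^d\Big(\eta+\sqrt{\log(2dL)/(2\mu)}\Big),$$

which has the same order.

For the lower bound, put $t=\epsilon^{2/(2\beta+1)}$. Compare the constant $1/2$ with

$$\varphi(x)=\tfrac12+c\,t^\beta\big(1-(1-x)/t\big)_+^d.$$

For small $c$ this curve is $\beta$-smooth. The difference is $ct^\beta$ at $n$, and its squared seminorm is at most $c^2nt^{2\beta+1}\le s^2$.

*Completely monotone curves, upper bound.* The function $H(z)=\int u^{nz}\,d(\pi-\pi')(u)$ is analytic and bounded by 2 on $\operatorname{Re}z>0$, and $v(m)=H(m/n)$. Let $k=\lceil\log_2(1/\epsilon)\rceil\ge2$, and let $p$ be the Taylor polynomial of $H$ at 1 of degree $k$.

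Cauchy's estimates give $|H-p|\le2\epsilon$ on $[1/2,1]$ and $|H'|\le8$ on $[1/4,1]$. Applying (11) at $m=\lfloor nz\rfloor$ gives $|p(z)|\le Ck\epsilon$ on $[1/2,1-k^{-2}]$.

A polynomial of degree $k$ bounded by 1 on $[-1,1]$ is bounded at $1+x$, for $x\ge0$, by the Chebyshev polynomial $T_k(1+x)\le e^{k\sqrt{2x}}$. Our interval has length at least $1/4$, so we may take $x=8/k^2$. Hence $|v(n)|\le Ck\epsilon$.

*Completely monotone curves, lower bound.* Now let $k=\lfloor\frac16\log(1/\epsilon)\rfloor$ and

$$F(x)=\frac{1-T_k(1-2x)}{2k^2x}.$$

This polynomial satisfies $F(\sin^2\phi)=\sin^2(k\phi)/(k^2\sin^2\phi)$. So $F(0)=1$ and $0\le F(x)\le\min\{1,1/(k^2x)\}$ on $[0,1]$. Set

$$v(m)=\frac{k\epsilon}3\,F(e^{-m/n}-e^{-1}).$$

For $m\le n-\mu$, the argument of $F$ is at least $\mu/(en)$. Therefore

$$\|v\|^2\le\frac{k^2\epsilon^2}9\sum_{\mu\ge1}\min\Big\{1,\frac{en}{k^2\mu}\Big\}^2\le\frac{2e}9s^2\le s^2.$$

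The absolute coefficients of $T_k$ sum to at most $3^k$. As a polynomial in $e^{-m/n}$, $v$ thus has absolute coefficients summing to at most $k\epsilon\,13^k$, which is below $1/2$ for small $\epsilon$. Its positive and negative terms define two completely monotone curves with difference $v$. Hence $\omega(s)\ge v(n)=k\epsilon/3$. ∎

**Corollary 3.5.** With allowances $\sqrt{\log(Ln/\mu)/\mu}$, the left side of (3) is

$$\frac1{Ln^2}\sum_\mu\mu^{3/2}\le n^{-1/2},$$

which is below every allowance. Theorem 3.3(a) gives (5).

For the converse, let candidate 0 be one of the half-sample models, with $\varepsilon_0=K\sqrt{\log L/n}$. For large $C_K$ we have $\varepsilon_0\le c$, and we may assume $\varepsilon\le c$. Give the $L$ models of size $n-\mu$ the allowance $\varepsilon'=\max(\varepsilon,\varepsilon_0)$. By (4), and for large $C_K$,

$$C\mu\varepsilon'^2\ge\log\frac{L}{C\sqrt\mu\,\varepsilon_0}\ge\frac12\log\frac{Ln}\mu-\log(CK)\ge\frac14\log\frac{Ln}\mu.$$

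Also $C\mu\varepsilon_0^2=CK^2(\mu/n)\log L<\frac14\log(Ln/\mu)$ for large $C_K$. So $\varepsilon'=\varepsilon$, and the bound follows. ∎
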